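\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\abs}[1]{\vert#1\vert}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Path-Following Decomposition for Nonsmooth Separable Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithms of the barrier parameters, the worst-case complexity of
barrier-smoothed Lagrangian decomposition with a nonsmooth objective function. Let
component $i$ have a self-concordant barrier with parameter $\nu_i$, and let the
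supergradients of its objective vary by at most $M_i$, in the local norm, on small Dikin
ellipsoids. This holds for every bounded concave function and for the logarithm of every
positive concave function. First, we give an accelerated path-following algorithm that
returns an exactly feasible point and a multiplier with duality gap at most $\eps$ after
$O(\sum_i\nu_iM_i/\eps)$ rounds of parallel subproblems, plus a term logarithmic in
$1/\eps$. The bound is affine invariant. It contains no dimension, diameter, matrix norm or
multiplier norm. Then we prove that, for small $\eps$, every method based on these
subproblems needs $\Omega(\sum_i\nu_iM_i/(\eps\ln^2\nu_i))$ rounds, even if it is
randomized and uses all derivatives of the smoothed dual function. In particular, the
square-root dependence on the barrier parameter known from Newton methods is impossible
for nonsmooth objectives.
\end{abstract}

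\section{Introduction}\label{sec:intro}
In resource allocation, network utility maximization and distributed control, a number of
agents have their own objectives and constraints and are tied together by linear
equations \cite{BT89,Boyd11}. Lagrangian decomposition puts prices on these equations. In
each \emph{round} the agents solve their subproblems in parallel, and a coordinator then
revises the prices. The basic complexity question is how many rounds are needed.

The known answers are of three kinds. Smoothing by prox-functions gives $O(1/\eps)$ rounds
for nonsmooth objectives \cite{Nes05,NS08,TFC18}. The constant involves the norm of the
coupling matrix, the diameter of the feasible set and the norm of an optimal multiplier,
and the output is only approximately feasible. Smoothing by self-concordant barriers,
combined with Newton's method, gives $O(\sqrt\nu\ln(1/\eps))$ rounds, where $\nu$ is the
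barrier parameter \cite{Zhao05,NS09,TNSD13}. This bound is affine invariant, but the
objective must be smooth and compatible with the barrier. Proximal path-following
\cite{TKC14} removes the smoothness, but its subproblems would contain both the objective
and the coupling constraint, so they do not decompose. Finally, cutting-plane methods
converge linearly for general objectives, with bounds that grow with the dimension; see
\cite{DJLPY22} for a decomposable variant.

Tran Dinh, Necoara and Diehl \cite{TND12} proposed to combine barrier smoothing with
gradient steps. Their aim was a rate $O(1/\eps)$ for nonsmooth objectives, governed by the
barrier parameter instead of the diameter. For a fixed smoothness parameter $t$ they
obtained a local estimate $O(\bar c_A^2r_0^2/(tk^2))$ on the smoothed dual function after
$k$ iterations. Here $\bar c_A$ is of order $\nu$ times a norm of the coupling matrix, and
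$r_0$ is the Euclidean distance to the optimal multiplier. So the conditioning of the
problem is still present. To our knowledge, the best affine-invariant and dimension-free
guarantee for nonsmooth objectives is that of Nesterov's barrier subgradient method
\cite{Nes11}. If the supergradients are bounded by $M$ in the local norms, it takes about
$\nu M^2/\eps^2$ iterations.

In this paper we show that the aim of \cite{TND12} can be reached, and we find the correct
dependence on the barrier parameters. The difficulty is that acceleration wants a fixed
metric, while affine invariance requires a metric that follows the iterate. We let each
agent extrapolate the prices from its own anchor point and restart when its response
leaves a Dikin ellipsoid. The extrapolation creates a gap in Jensen's inequality, and this
gap pays for the change of metric.

\medskip
\noindent\textit{Contribution.}
Let $\nu_i$ be the barrier parameter of agent $i$, and let $M_i$ be the local variation of
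its supergradients (Assumption~\ref{as:2}). Put $\nu:=\sum_i\nu_i$ and
$\Lambda:=\sum_i\nu_iM_i$.
\begin{itemize}
\item[(a)] We give a globally convergent algorithm, Algorithm~\ref{alg:main}, which
returns a feasible point and a multiplier with duality gap at most $\eps$ in
\[
O\Big(\frac{\Lambda}{\eps}+\nu\ln\frac{2\Delta}{\eps}+F(x^0)\Big)
\]
rounds (Theorem~\ref{th:upper}). Here $\Delta$ bounds the initial gap and $F(x^0)$ is the
barrier value at the starting point. For linear objectives $\Lambda=0$, and this is the
classical long-step bound.
\item[(b)] We prove that, for small $\eps$, every method that reaches the objective
through the barrier-smoothed subproblems needs
$\Omega(\eps^{-1}\sum_i\nu_iM_i/\ln^2\nu_i)$ rounds (Theorem~\ref{th:lower}). This holds
for any number of agents, any $M_i$, and any $\nu_i$ above an absolute constant. The class
of methods includes the dual gradient and dual Newton schemes of \cite{TND12,NS09}.
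\item[(c)] We deduce bounds in relative accuracy for bounded objectives and for
proportional fairness with arbitrary concave utilities.
\end{itemize}
Two limitations should be kept in mind. We count rounds, and in each round our coordinator
solves a quadratic problem over ellipsoids. This problem does not involve the objective,
but it costs more than the gradient step of \cite{TND12}. Also, the lower bound concerns
the term $\Lambda/\eps$; we do not claim that the other terms are optimal.

Several ingredients are borrowed. Measuring supergradients in local norms is due to
\cite{Nes11}. Our basic step is related to alternating direction methods \cite{Boyd11} and
to the view of acceleration as a game with an optimistic player \cite{RS13,WA18}. The hard
instance starts from Nemirovski's chain of hidden directions \cite{Nem94}, whose smoothed
versions are used in \cite{GN15}. Euclidean lower bounds of order $1/\eps$, which involve
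no barrier parameter, are proved in \cite{WS16,OX21}. The new ingredients are the local
restarts with their potential function, and a multiscale feasible set that forces the
factor $\nu_i$.

\medskip
\noindent\textit{Outline.}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:smooth} introduces the
constants $M_i$ and the estimates for the smoothed dual function. The algorithm is
developed in Section~\ref{sec:method}, and the lower bound is proved in
Section~\ref{sec:lower}. Section~\ref{sec:appl} contains two applications.

\medskip
\noindent\textit{Notation and Terminology.}
We write $\partial f$ for the subdifferential of a convex function and for the
superdifferential of a concave one. Given a barrier $F_i$, the local norm at $x$ is
$\norm{u}_x:=(u^T\nabla^2F_i(x)u)^{1/2}$, its dual norm is $\norm{\cdot}_x^*$, and
$D_i(x',x):=F_i(x')-F_i(x)-\nabla F_i(x)^T(x'-x)$. The function $\omega(r):=r-\ln(1+r)$ is
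convex and increasing on $\RR_+$, and $\omega(r)\ge r^2/(2+2r)$. All constants in
$O(\cdot)$ and $\Omega(\cdot)$ are absolute. Subproblems are solved exactly.

\section{The separable problem and its Lagrangian dual}\label{sec:problem}
We consider the problem
\begin{equation}\label{eq:P}
\phi^*:=\sup\Big\{\phi(x):=\sum_{i=1}^N\phi_i(x_i)\ :\ \sum_{i=1}^N(A_ix_i-b_i)=0,\ \
x_i\in X_i,\ i=1,\dots,N\Big\},\tag{SepCP}
\end{equation}
where $A_i\in\RR^{m\times n_i}$. Put $X:=X_1\times\dots\times X_N$, $A:=[A_1,\dots,A_N]$
and $b:=\sum_ib_i$. A point $x\in\intr X$ with $Ax=b$ is called \emph{strictly feasible}.

\begin{assumption}\label{as:1}
Each $X_i\subset\RR^{n_i}$ is compact and convex, has nonempty interior, and carries a
$\nu_i$-self-concordant barrier $F_i$ with $\nu_i\ge1$ and $\min F_i=0$. Each
$\phi_i:X_i\to\RR\cup\{-\infty\}$ is concave and finite on $\intr X_i$. The matrix $A$ has
full row rank, and a strictly feasible point $x^0$ is given.
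\end{assumption}

The dual function is
\[
g(y):=\sum_{i=1}^N\sup_{x_i\in X_i}\big\{\phi_i(x_i)+y^T(A_ix_i-b_i)\big\}.
\]
By concavity the suprema may be taken over $\intr X_i$. Every feasible $x$ and every $y$
satisfy $\phi(x)\le\phi^*\le g(y)$. Our goal is to find such a pair with
$g(y)-\phi(x)\le\eps$.

\section{Barrier smoothing of a nonsmooth objective}\label{sec:smooth}
We use three standard facts; see \cite[Theorems 4.1.5--4.1.7]{Nes04} and
\cite[Section 2.3]{NN94}. Let $x\in\intr X_i$ and $r:=\norm{x'-x}_x$. If $r<1$, then
$x'\in\intr X_i$ and
\begin{equation}\label{eq:sc1}
(1-r)^2\nabla^2F_i(x)\preceq\nabla^2F_i(x')\preceq(1-r)^{-2}\nabla^2F_i(x).
\end{equation}
For every $x'\in\intr X_i$,
\begin{equation}\label{eq:sc2}
D_i(x',x)\ge\omega(r),\qquad(\nabla F_i(x')-\nabla F_i(x))^T(x'-x)\ge\frac{r^2}{1+r}.
\end{equation}
For every $x'\in X_i$ and $\tau\in[0,1)$,
\begin{equation}\label{eq:sc3}
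F_i(x+\tau(x'-x))\le F_i(x)-\nu_i\ln(1-\tau).
\end{equation}
Nonsmoothness is measured as follows.

\begin{assumption}\label{as:2}
Constants $M_i\ge0$ are given such that $\norm{\xi'-\xi}_x^*\le M_i$ whenever
$x\in\intr X_i$, $\norm{x'-x}_x\le1/4$, $\xi\in\partial\phi_i(x)$ and
$\xi'\in\partial\phi_i(x')$.
\end{assumption}

The constant $M_i$ is unchanged by an affine change of variables and by adding a linear
function to $\phi_i$. The next lemma shows that the assumption is mild.

\begin{lemma}\label{le:class}
Suppose that, for some vector $c$, we have $\norm{\xi-c}_x^*\le L$ for all
$x\in\intr X_i$ and $\xi\in\partial\phi_i(x)$. Then Assumption~\ref{as:2} holds with
$M_i=7L/3$. One may take
\begin{itemize}
\item[(a)] $L=\sup\phi_i-\inf\phi_i$, if $\phi_i$ is bounded;
\item[(b)] $L=w_i$, if $\phi_i=w_i\ln U_i$ with $w_i>0$ and $U_i$ concave and positive on
$\intr X_i$.
\end{itemize}
\end{lemma}

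\begin{proof}
If $\norm{x'-x}_x\le1/4$, then $\norm{\xi'-c}_x^*\le\frac43\norm{\xi'-c}_{x'}^*$ by
\eqref{eq:sc1}. This gives the first claim. Now take $c=0$ and $\norm{u}_x<1$. In case
(a), $-\xi^Tu\le\phi_i(x)-\phi_i(x+u)\le L$. In case (b), $\xi=w_i\zeta/U_i(x)$ with
$\zeta\in\partial U_i(x)$, and $-\zeta^Tu\le U_i(x)-U_i(x+u)\le U_i(x)$.
\end{proof}

As in \cite{TND12}, the \emph{primal subproblem} of agent $i$ for a price $y\in\RR^m$ and
a parameter $t_i>0$ is
\begin{equation}\label{eq:sub}
g_i(y;t_i):=\max_{x_i\in\intr X_i}\big\{\phi_i(x_i)+y^T(A_ix_i-b_i)-t_iF_i(x_i)\big\}.
\end{equation}
Its unique solution $x=x_i^*(y;t_i)$ is characterized by
\begin{equation}\label{eq:opt}
t_i\nabla F_i(x)-A_i^Ty\in\partial\phi_i(x).
\end{equation}
Agents with a larger $M_i$ will be smoothed more. Define
\[
\nu:=\sum_i\nu_i,\quad\Lambda:=\sum_i\nu_iM_i,\quad\bar M:=\frac\Lambda\nu,\quad
\gamma_i:=1+\frac{M_i}{\bar M},\quad F(x):=\sum_i\gamma_iF_i(x_i),
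\]
with $\gamma_i:=1$ if $\Lambda=0$. For $t>0$ put $t_i:=\gamma_it$. Then
\begin{equation}\label{eq:weights}
t_i\ge t,\qquad\sum_it_i\le\sum_i\nu_it_i\le2\nu t,\qquad M_i/t_i\le\bar M/t.
\end{equation}
Let $g(y;t):=\sum_ig_i(y;t_i)$ and $g(y;0):=g(y)$. For a strictly feasible $x$, the
\emph{smoothed gap} is
\[
\delta_t(x,y):=g(y;t)-\phi(x)+tF(x)\ge0.
\]
Thus $\delta_0$ is the duality gap. The following variant of \cite[Lemma 1]{TND12}
controls the effect of decreasing $t$.

\begin{lemma}\label{le:change}
If $0\le t'\le t$, then $\delta_{t'}(x,y)\le2\delta_t(x,y)+3\nu t$.
\end{lemma}

\begin{proof}
Let $x'\in\intr X$ and $z:=(x+x')/2$. Applying \eqref{eq:sc3} from both endpoints gives
$F(z)\le\min\{F(x),F(x')\}+2\nu\ln2$. Hence
$tF(z)\le\frac{t'}2F(x')+(t-\frac{t'}2)F(x)+2\nu t\ln2$. We insert $z$ in the definition
of $g(y;t)$ and use the concavity of $\phi$ and $Ax=b$. This gives
\[
\delta_t(x,y)\ge\tfrac12\big[\phi(x')+y^T(Ax'-b)-t'F(x')-\phi(x)+t'F(x)\big]-2\nu t\ln2.
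\]
Take the supremum over $x'$ and note that $4\ln2<3$.
\end{proof}

From now on $\psi_i:=\phi_i-t_iF_i$ and $\mu_i:=M_i+t_i$. The next lemma describes the
subproblem near one of its solutions.

\begin{lemma}\label{le:local}
Let $\hat x:=x_i^*(\hat y;t_i)$ and $W:=\{x:\norm{x-\hat x}_{\hat x}\le1/4\}$.
\begin{itemize}
\item[(a)] The function $x\mapsto\psi_i(x)+\hat y^TA_ix$ is $\mu_i$-Lipschitz on $W$ in
the norm $\norm{\cdot}_{\hat x}$. If $x_i^*(y;t_i)\in W$, then
$\norm{A_i^T(y-\hat y)}_{\hat x}^*\le\mu_i$.
\item[(b)] Let $x:=x_i^*(y;t_i)$ and $x^+:=x_i^*(y^+;t_i)$. If
$\norm{x-\hat x}_{\hat x}\le1/8$ and $\norm{A_i^T(y^+-y)}_{\hat x}^*\le t_i/25$, then
\[
\norm{x^+-x}_{\hat x}\le\tfrac1{16}\qquad\text{and}\qquad
D_i(x^+,x)\ge\tfrac14\norm{x^+-x}_{\hat x}^2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Integrating \eqref{eq:sc1} gives
$\norm{\nabla F_i(x)-\nabla F_i(\hat x)}_{\hat x}^*\le1/3$ on $W$. By \eqref{eq:opt},
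$-A_i^T\hat y\in\partial\psi_i(\hat x)$. So Assumption~\ref{as:2} shows that
$\norm{\xi+A_i^T\hat y}_{\hat x}^*\le\mu_i$ for all $x\in W$ and
$\xi\in\partial\psi_i(x)$. This is the Lipschitz property. The second claim is the case
$\xi=-A_i^Ty$.

(b) Let $r:=\norm{x^+-x}_{\hat x}$. By \eqref{eq:sc1}, $\norm{x^+-x}_x\ge7r/8$. From
\eqref{eq:sc2}, \eqref{eq:opt} and the concavity of $\phi_i$,
\[
\frac{49}{64}\,\frac{t_ir^2}{1+r}\le t_i(\nabla F_i(x^+)-\nabla F_i(x))^T(x^+-x)
\le(y^+-y)^TA_i(x^+-x)\le\frac{t_ir}{25}.
\]
Thus $r/(1+r)<1/17$, so $r\le1/16$. Finally, $D_i(x^+,x)\ge\omega(7r/8)\ge r^2/4$.
\end{proof}

\section{Accelerated path-following method}\label{sec:method}
We first construct a scheme that reduces $\delta_t$ for a fixed $t$. Then we apply it to a
geometric sequence of parameters. Assumptions~\ref{as:1} and~\ref{as:2} are in force
throughout this section.

\subsection{The locally restarted scheme}\label{sec:scheme}
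Fix $t>0$ and put
\begin{equation}\label{eq:param}
\theta:=\frac{2^{-10}}{1+\bar M/t},\qquad\kappa_i:=\frac{2^{-8}t_i}{\theta^2}.
\qquad\text{By \eqref{eq:weights},}\quad\theta\mu_i\le2^{-10}t_i.
\end{equation}
It is convenient to write prices in homogeneous form. For $p=(s,Y)\in\RR\times\RR^m$ let
$\ell_i(x;p):=s\psi_i(x)+Y^T(A_ix-b_i)$. For $s>0$ let
\[
G_i(p):=\max_x\ell_i(x;p)=s\,g_i(Y/s;t_i),\qquad x_i(p):=x_i^*(Y/s;t_i).
\]
Condition \eqref{eq:opt} and the concavity of $\phi_i$ give
\begin{equation}\label{eq:growth}
G_i(p)\ge\ell_i(x;p)+s\,t_iD_i(x,x_i(p))\qquad\text{for all }x\in\intr X_i.
\end{equation}

The scheme maintains a price $p=(s,Y)$ and a strictly feasible point $\bar x$. Agent $i$
keeps an \emph{anchor} $\hat p_i=(\hat s_i,\hat Y_i)$, which is an earlier value of $p$,
and a vector $h_i\in\RR^{n_i}$. We write
\[
\hat y_i:=\hat Y_i/\hat s_i,\qquad\hat x_i:=x_i(\hat p_i),\qquad
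\norm{\cdot}_{(i)}:=\norm{\cdot}_{\hat x_i},\qquad
J_i(h):=\hat y_i^TA_ih+\frac{\kappa_i}2\norm{h}_{(i)}^2.
\]
The current \emph{response} of the agent is taken at an extrapolated price:
\[
x_i:=x_i(2p-\hat p_i).
\]
Given a starting pair $(\bar x,y)$, we set $p:=(1,y)$, $\hat p_i:=p$ and $h_i:=0$. One
step has three parts.

\smallskip
\noindent\emph{Coordination.}
Let $\mathcal B:=\{u:\norm{u_i-x_i}_{(i)}\le1/8,\ i=1,\dots,N\}$, and consider
\begin{equation}\label{eq:master}
\min\Big\{\frac1\theta\sum_iJ_i\big(h_i+\theta(u_i-x_i)\big)\ :\ Au=b,\
u\in\mathcal B\Big\}.
\end{equation}
If $b\in\intr(A\mathcal B)$, let $u$ be the solution, let $w$ be a Lagrange multiplier of
$Au=b$, and put $\alpha:=1$. Otherwise there is $w\ne0$ with $w^T(Au-b)\le0$ on
$\mathcal B$. In that case let $u$ maximize $w^TAu$ over $\mathcal B$, and put
$\alpha:=0$. In both cases, with $d_i:=u_i-x_i$, there are normal vectors $q_i$ such that
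\begin{equation}\label{eq:FJ}
\begin{gathered}
A_i^Tw=\alpha\nabla J_i(h_i+\theta d_i)+q_i,\qquad q_i^Td_i=\tfrac18\norm{q_i}_{(i)}^*,\\
w^T(Au-b)\le0,\qquad\alpha(Au-b)=0.
\end{gathered}
\end{equation}
These relations are homogeneous in $(\alpha,w,q)$. Since $A$ has full row rank, we can
multiply $(\alpha,w,q)$ by a positive number so that
\begin{equation}\label{eq:scale}
\max\Big\{\frac\alpha\theta,\ \max_i\frac{64}{t_i}
\norm{A_i^T(w-\alpha\hat y_i)}_{(i)}^*\Big\}=1.
\end{equation}
The step is \emph{full} if $\alpha=\theta$, and \emph{short} otherwise.

\smallskip
\noindent\emph{Update.} Set
\begin{equation}\label{eq:update}
p^+:=p+(\alpha,w),\quad\bar x^+:=\frac{s\bar x+\alpha u}{s+\alpha},\quad
x_i^+:=x_i(2p^+-\hat p_i),\quad h_i^+:=h_i+\alpha(u_i-x_i^+).
\end{equation}

\noindent\emph{Restart.} After the update, every agent with
\begin{equation}\label{eq:restart}
\norm{x_i-\hat x_i}_{(i)}>1/8\qquad\text{or}\qquad\norm{h_i}_{(i)}>\theta
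\end{equation}
resets $\hat p_i:=p$ and $h_i:=0$. Its response becomes $x_i=\hat x_i=x_i(p)$.

\smallskip
At the beginning of every step, therefore, neither inequality in \eqref{eq:restart} holds.
It follows that $\norm{u_i-\hat x_i}_{(i)}\le1/4$ and $u\in\intr X$. Together with
$\alpha(Au-b)=0$, this keeps $\bar x$ strictly feasible. Note also that
$2s-\hat s_i\ge s\ge\hat s_i\ge1$.

\begin{lemma}\label{le:stable}
In every update, $e_i:=x_i^+-x_i$ satisfies $\norm{e_i}_{(i)}\le1/16$ and
$D_i(x_i^+,x_i)\ge\frac14\norm{e_i}_{(i)}^2$. In particular,
$\norm{x_i^+-\hat x_i}_{(i)}\le3/16$.
\end{lemma}

\begin{proof}
Write $2p-\hat p_i=\tilde s\,(1,\tilde y)$. The update changes the price $\tilde y$ by
$2(w-\alpha\tilde y)/(\tilde s+2\alpha)$, where $\tilde s\ge1$. By
Lemma~\ref{le:local}(a), $\norm{A_i^T(\tilde y-\hat y_i)}_{(i)}^*\le\mu_i$. Hence
\eqref{eq:scale} and \eqref{eq:param} give
\[
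2\norm{A_i^T(w-\alpha\tilde y)}_{(i)}^*\le2(t_i/64+\theta\mu_i)\le t_i/25.
\]
Now apply Lemma~\ref{le:local}(b).
\end{proof}

Next we define a potential. The \emph{current epoch} of agent $i$ consists of the updates
made since its anchor was set. Let $\check x_i$ be the value of $\bar x_i$ at the start of
this epoch. Put
\begin{equation}\label{eq:potential}
\begin{gathered}
v_i:=\hat s_i\psi_i(\check x_i)+\sum_{\text{epoch}}\alpha\,\psi_i(x_i^+),\\
E_i:=\tfrac12G_i(\hat p_i)+\tfrac12G_i(2p-\hat p_i)-v_i+J_i(h_i),\qquad E:=\sum_iE_i.
\end{gathered}
\end{equation}
At the start of an epoch, $E_i=G_i(p)-s\psi_i(\bar x_i)$. In particular, the initial value
of $E$ is $\delta_t(\bar x,y)$.

\begin{lemma}\label{le:update}
An update does not increase $E$. In a short step, the update decreases $E$ by at least
$2^{-11}t$.
\end{lemma}

\begin{proof}
Since $\ell_i$ is linear in $p$, inequality \eqref{eq:growth} and Lemma~\ref{le:stable}
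give
\begin{align*}
G_i(2p^+-\hat p_i)&=\ell_i(x_i^+;2p-\hat p_i)+2\ell_i(x_i^+;(\alpha,w))\\
&\le G_i(2p-\hat p_i)-\frac{t_i}4\norm{e_i}_{(i)}^2+2\alpha\psi_i(x_i^+)
+2w^T(A_ix_i^+-b_i).
\end{align*}
Let $H_i:=\nabla^2F_i(\hat x_i)$. We have $h_i^+=h_i+\alpha(d_i-e_i)$, and \eqref{eq:FJ}
gives $\alpha\nabla J_i(h_i)=A_i^Tw-q_i-\alpha\theta\kappa_iH_id_i$. Using
$\alpha\le\theta$, we obtain
\begin{align*}
J_i(h_i^+)-J_i(h_i)
&\le(A_i^Tw-q_i)^T(d_i-e_i)
+\frac{\alpha\theta\kappa_i}2\big[\norm{d_i-e_i}_{(i)}^2-2d_i^TH_i(d_i-e_i)\big]\\
&=w^TA_i(u_i-x_i^+)-q_i^T(d_i-e_i)
+\frac{\alpha\theta\kappa_i}2\big[\norm{e_i}_{(i)}^2-\norm{d_i}_{(i)}^2\big]\\
&\le w^TA_i(u_i-x_i^+)-\tfrac1{16}\norm{q_i}_{(i)}^*+2^{-9}t_i\norm{e_i}_{(i)}^2.
\end{align*}
The quantity $v_i$ changes by $\alpha\psi_i(x_i^+)$. Altogether,
$E_i^+-E_i\le w^T(A_iu_i-b_i)-\frac1{16}\norm{q_i}_{(i)}^*$. Summing and using
\eqref{eq:FJ}, we get
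\[
E^+-E\le-\tfrac1{16}\sum_i\norm{q_i}_{(i)}^*.
\]
In a short step, \eqref{eq:scale} shows that for some $i$ the vector
$A_i^T(w-\alpha\hat y_i)=\alpha\kappa_iH_i(h_i+\theta d_i)+q_i$ has dual norm $t_i/64$.
The first summand has dual norm at most $\frac98\kappa_i\theta^2\le t_i/128$. Therefore
$\norm{q_i}_{(i)}^*\ge t_i/128\ge t/128$.
\end{proof}

A restart changes the metric of an agent. The next lemma shows that it nevertheless
decreases the potential.

\begin{lemma}\label{le:restart}
At all times,
\begin{equation}\label{eq:Elower}
E\ge s\,\delta_t(\bar x,Y/s)-\nu t.
\end{equation}
Each restart of an agent decreases $E$ by at least $2^{-10}t$.
\end{lemma}

\begin{proof}
We estimate the primal and the dual part of $E_i$ separately.

Let $T:=s-\hat s_i$, and suppose that $T>0$. Let $u'$ and $x'$ be the averages of the
points $u_i$ and $x_i^+$ over the current epoch, with weights $\alpha/T$. Both are within
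distance $1/4$ of $\hat x_i$. Moreover, $T(u'-x')=h_i$ and
$s\bar x_i=\hat s_i\check x_i+Tu'$. By concavity and Lemma~\ref{le:local}(a),
\begin{align*}
s\psi_i(\bar x_i)&\ge\hat s_i\psi_i(\check x_i)+T\psi_i(u')
\ge\hat s_i\psi_i(\check x_i)+T\psi_i(x')-\hat y_i^TA_ih_i-\mu_i\norm{h_i}_{(i)}\\
&\ge v_i-J_i(h_i)+\frac{\kappa_i}2\norm{h_i}_{(i)}^2-\mu_i\norm{h_i}_{(i)}.
\end{align*}
If $T=0$, then $h_i=0$ and the two ends of this chain are equal. With
$\rho:=\norm{h_i}_{(i)}/\theta$, relation \eqref{eq:param} gives
\begin{equation}\label{eq:primalpart}
-v_i+J_i(h_i)\ge-s\psi_i(\bar x_i)+2^{-10}t_i(2\rho^2-\rho).
\end{equation}

Now let $z:=x_i(p)$. We apply \eqref{eq:growth} with $x=z$ at the prices $\hat p_i$ and
$2p-\hat p_i$, and average. This gives
\begin{equation}\label{eq:dualpart}
\tfrac12G_i(\hat p_i)+\tfrac12G_i(2p-\hat p_i)\ge G_i(p)+t_i\Gamma,\qquad
\Gamma:=\tfrac12\big[D_i(z,\hat x_i)+D_i(z,x_i)\big]\ge0.
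\end{equation}
Adding \eqref{eq:primalpart} and \eqref{eq:dualpart}, we find
\begin{equation}\label{eq:drop}
E_i-\big[G_i(p)-s\psi_i(\bar x_i)\big]\ge t_i\big[\Gamma+2^{-10}(2\rho^2-\rho)\big].
\end{equation}
Since $2\rho^2-\rho\ge-1/8$, the right-hand side is at least $-2^{-13}t_i$. Summing over
$i$ and using \eqref{eq:weights} proves \eqref{eq:Elower}.

The left-hand side of \eqref{eq:drop} is exactly the decrease of $E$ when agent $i$
restarts. If $\rho>1$, it is at least $2^{-10}t_i$. Otherwise
$1/8<\norm{x_i-\hat x_i}_{(i)}\le3/16$, and \eqref{eq:sc1} gives
\[
\norm{z-\hat x_i}_{\hat x_i}+\norm{z-x_i}_{x_i}\ge
\tfrac{13}{16}\norm{x_i-\hat x_i}_{(i)}>\tfrac1{10}.
\]
By \eqref{eq:sc2} and the convexity of $\omega$,
$\Gamma\ge\omega(1/20)>0.0012>2^{-10}+2^{-13}$. So the decrease is again at least
$2^{-10}t_i$.
\end{proof}

\subsection{The algorithm}
The scheme is now embedded in a long-step path-following loop.

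\begin{algorithm}[Accelerated path-following decomposition]\label{alg:main}\mbox{}

\noindent\textbf{Initialization:} Choose $\eps>0$, $y^0\in\RR^m$ and
$\Delta\ge\max\{g(y^0)-\phi(x^0),\bar M,\eps\}$. Set $(\bar x,y):=(x^0,y^0)$,
$t:=\Delta/\nu$ and $\sigma:=2+F(x^0)/\nu$.

\noindent\textbf{Iteration:} Repeat the following stage.
\begin{itemize}
\item[]\textit{Step 1:} Compute $\theta$ and $\kappa_i$ from \eqref{eq:param}. Set
$p:=(1,y)$, $\hat p_i:=p$ and $h_i:=0$, and compute $x_i=\hat x_i$ \textit{in parallel}.
\item[]\textit{Step 2:} Compute $(u,\alpha,w)$ satisfying \eqref{eq:FJ} and
\eqref{eq:scale}.
\item[]\textit{Step 3:} Perform the update \eqref{eq:update}, solving the subproblems
\textit{in parallel}.
\item[]\textit{Step 4:} Restart, \textit{in parallel}, the agents that satisfy
\eqref{eq:restart}. If $s<\sigma$, go to Step 2.
\item[]\textit{Step 5:} Set $y:=Y/s$. If $5\nu t\le\eps$, return $(\bar x,y)$. Otherwise
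set $t:=t/2$ and $\sigma:=11$.
\end{itemize}
\textbf{End.}
\end{algorithm}

Step 1 takes one round, and each pass through Steps 2--4 takes at most two. The objective
is accessed only through \eqref{eq:sub}.

\begin{remark}[The work of the coordinator]
The dual of \eqref{eq:master} is the unconstrained minimization, over $w\in\RR^m$, of
\[
w^T(Ax-b)+\sum_i\max_{0\le r\le1/8}
\Big\{r\norm{A_i^Tw-\nabla J_i(h_i)}_{(i)}^*-\tfrac12\kappa_i\theta r^2\Big\}.
\]
To form it, the coordinator needs only $A_ix_i$, $A_ih_i$, $\norm{h_i}_{(i)}$, $\hat y_i$
and the matrices $Q_i:=A_i\nabla^2F_i(\hat x_i)^{-1}A_i^T$. If no ellipsoid constraint is
active, it reduces to one linear system with the matrix $\sum_iQ_i/t_i$. Within a stage,
$Q_i$ changes only when agent $i$ restarts.
\end{remark}

\subsection{Convergence analysis}
\begin{lemma}\label{le:stage}
Suppose that a stage starts with $\delta_t(\bar x,y)\le(\sigma-1)\nu t$. Then it makes at
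most $2^{10}\sigma(2\nu+1+\bar M/t)$ steps and at most $2^{10}\sigma\nu$ restarts, and it
ends with $\delta_t(\bar x,y)\le\nu t$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{le:update} and~\ref{le:restart}, $E$ is nonincreasing and stays in
$[-\nu t,(\sigma-1)\nu t]$. So there are at most $2^{11}\sigma\nu$ short steps and at most
$2^{10}\sigma\nu$ restarts. A full step increases $s$ by $\theta$, so there are at most
$(\sigma-1)/\theta+1\le\sigma/\theta$ full steps. At the end $s\ge\sigma$, and
\eqref{eq:Elower} gives $\sigma\delta_t(\bar x,y)\le E+\nu t\le\sigma\nu t$.
\end{proof}

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:1} and~\ref{as:2}, Algorithm~\ref{alg:main} returns a strictly
feasible $\bar x$ and a vector $y$ with $g(y)-\phi(\bar x)\le\eps$. The number of rounds
is
\begin{equation}\label{eq:main}
O\Big(\frac1\eps\sum_{i=1}^N\nu_iM_i+\nu\ln\frac{2\Delta}\eps+F(x^0)\Big).
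\end{equation}
All agents together evaluate $O(\nu\ln(2\Delta/\eps)+F(x^0))$ Hessians $\nabla^2F_i$.
\end{theorem}

\begin{proof}
Since $F\ge0$, the first stage starts with
$\delta_t(x^0,y^0)\le\Delta+tF(x^0)=(\sigma-1)\nu t$. If a stage ends with
$\delta_t\le\nu t$, then Lemma~\ref{le:change} gives $\delta_{t'}\le5\nu t$ for all
$t'\in[0,t]$. For $t'=t/2$ this is the hypothesis of Lemma~\ref{le:stage} with
$\sigma=11$. For $t'=0$ it justifies the stopping rule.

In the first stage $\bar M/t=\nu\bar M/\Delta\le\nu$, so this stage takes
$O(\nu+F(x^0))$ rounds. The later stages have $t=2^{-j}\Delta/\nu$ for
$j=1,\dots,K$, where $K:=\lceil\log_2(5\Delta/\eps)\rceil$. Stage $j$ takes
$O(\nu+2^j\Lambda/\Delta)$ rounds. Since $2^K\le10\Delta/\eps$, summation gives
\eqref{eq:main}. A Hessian is evaluated $N\le\nu$ times in Step 1 and once per restart,
which gives the last claim.
\end{proof}

\begin{remark}\label{re:slater}
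Let $x^c$ be the minimizer of $F$, and suppose that $x^0\in\varrho x^c+(1-\varrho)X$ with
$0<\varrho\le1$. Then $F(x^0)\le2\nu\ln(1/\varrho)$ by \eqref{eq:sc3}. Thus the Slater
margin $\varrho$ enters \eqref{eq:main} only through its logarithm.
\end{remark}

\section{A matching lower bound}\label{sec:lower}
We now show that the leading term of \eqref{eq:main} can be improved by at most a factor
$O(\ln^2\nu_{\max})$, where $\nu_{\max}:=\max_i\nu_i$. The letters introduced in
Section~\ref{sec:scheme} are reused here with new meanings.

\subsection{The class of methods}
A \emph{barrier decomposition method} knows all the data except the functions $\phi_i$. In
each round it selects at most $B$ triples $(i,y,t_i)$ with $t_i>0$. For each triple it
receives $x_i^*(y;t_i)$ and $g_i(y;t_i)$, together with all their derivatives in $(y,t_i)$
that exist at this point. The number $B$ is arbitrary, but it is fixed before the
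dimensions are chosen. The method may be randomized, and its computations between rounds
are unrestricted. Algorithm~\ref{alg:main} is such a method, with $B=N$.

\subsection{A hard component}
Fix integers $d\ge0$ and $R\ge1$, and put
\[
p:=2^d,\qquad C:=4d+7,\qquad P:=64C(d+1)p,\qquad\tau:=8/P.
\]
Let $k\ge Pp$ be a power of two, and put $q:=k/p$ and $\kappa:=P/(1024k)$. Then
\begin{equation}\label{eq:consts}
\kappa p\le1,\qquad4\tau\kappa=\frac1{32k},\qquad2\tau C(d+1)p=\frac14,\qquad
\frac{C(d+1)}{2\kappa}=8q.
\end{equation}
The price space is $\RR^m=(\RR^R)^k$. We write $y=(y_1,\dots,y_k)$ and
$y_I:=(y_l)_{l\in I}$. For each \emph{level} $h=0,\dots,d$, split $\{1,\dots,k\}$ into
consecutive intervals $I_{h,v}$, $v=1,\dots,2^{d-h}$, of length $2^hq$. Define
\[
\norm{e}_\diamond:=\sqrt q\sum_{v=1}^p\norm{e_{I_{0,v}}}_2\ \ge\ \norm{e}_2.
\]

The variable of the component is $x=(a,\lambda,z^0,\dots,z^d)$, where $a\in\RR^P$,
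$\lambda=(\lambda_{h,v})$ and $z^h\in\RR^m$. Its contribution to the coupling constraint
is $z:=\sum_hz^h$. The set $X^\circ$ is given by $9-a_r^2\ge0$ for $r=1,\dots,P$, and by
\[
s_{h,v}:=\lambda_{h,v}-\kappa2^h\norm{z^h_{I_{h,v}}}_2^2\ge0,\qquad
s_{h,0}:=C-\sum_{v\ge1}\lambda_{h,v}\ge0
\]
for all $h$ and $v\ge1$. It is compact and has nonempty interior. Let $F^\circ$ be the
usual logarithmic barrier of these concave quadratic inequalities, shifted to have minimum
zero. Its parameter is at most the number of inequalities \cite[Section 4.2]{Nes04}, that
is, at most
\begin{equation}\label{eq:nu}
P+3p\le2^9(d+1)^22^d.
\end{equation}

The objective depends on hidden vectors $u_1,\dots,u_k\in\RR^m$, where $u_l$ is supported
on the $l$-th factor $\RR^R$. They are unit vectors, except that we also allow $u_k=0$.
For $\pi\in\RR^k$ put
\[
S:=\sum_l\pi_l,\qquad e:=z-\sum_l\pi_lu_l,\qquad
\bar\lambda_{h,v}:=\sum_{v'\ge v}\lambda_{h,v'},\qquad
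\bar\pi_{h,v}:=\sum_{l\ge\min I_{h,v}}\pi_l,
\]
and define the jointly concave function
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(x,\pi):={}&\sum_{l=1}^k\Big(1-\frac l{4k}\Big)\pi_l-2\norm{e}_\diamond
-2\max\{0,\,S+\norm{e}_\diamond-1\}\\
&-\frac2P\sum_{r=1}^P\abs{1+S-a_r}
-\tau\sum_{h=0}^d\sum_{v\ge2}\max\big\{\bar\lambda_{h,v},\
2^{h+1}C\bar\pi_{h,v}-\bar\lambda_{h,v}\big\}.
\end{aligned}
\end{equation}
The objective is $\varphi(x):=\max_{\pi\ge0}\Phi(x,\pi)$. The maximum is attained, since
$\Phi\to-\infty$ as $S\to\infty$, and $\varphi$ is finite and concave.

The first line of \eqref{eq:Phi} is a conjugate form of Nemirovski's function
$\max_l\{u_l^Ty-l/(4k)\}$. Strong smoothing would reveal many vectors $u_l$ at once, and
the second line prevents this. Its first sum switches the hidden vectors off when the
smoothness parameter is at least $\tau$. Its second sum moves the budget $\lambda$ to the
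last index $j$ in use. This makes the barrier flat there, on an interval of length about
$q/\pi_j$. Since the total budget is small, the supergradients remain small in the local
norm.

\begin{lemma}\label{le:hardM}
The function $\varphi$ satisfies Assumption~\ref{as:2} on $(X^\circ,F^\circ)$ with the
constant $42k/p$.
\end{lemma}

\begin{proof}
Let $x\in\intr X^\circ$, and let $\dot x=(\dot a,\dot\lambda,\dot z^0,\dots,\dot z^d)$
have $\norm{\dot x}_x\le1$. The Hessian of $F^\circ$ gives
\[
\sum_{h,\,v\ge1}\frac{2\kappa2^h}{s_{h,v}}\norm{\dot z^h_{I_{h,v}}}_2^2\le1.
\]
Also $\sum_vs_{h,v}\le C$ for each $h$. By the Cauchy--Schwarz inequality and
\eqref{eq:consts},
\[
\norm{\dot z}_\diamond\le\sqrt q\sum_{h,\,v\ge1}2^{h/2}\norm{\dot z^h_{I_{h,v}}}_2
\le\Big(\frac{qC(d+1)}{2\kappa}\Big)^{1/2}=\sqrt8\,q.
\]
Since $x\pm\dot x\in X^\circ$, we have $\abs{\dot a_r}\le3$, and each $\bar\lambda_{h,v}$
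changes by at most $C$. There are at most $2p$ pairs $(h,v)$ in \eqref{eq:Phi}. Hence, for
every $\pi$,
\[
\abs{\Phi(x+\dot x,\pi)-\Phi(x,\pi)}\le4\sqrt8\,q+6+2\tau pC\le18q.
\]
The same bound holds for $\varphi$, so $\norm{\xi}_x^*\le18q$ for all
$\xi\in\partial\varphi(x)$. Now apply Lemma~\ref{le:class}.
\end{proof}

\begin{lemma}\label{le:values}
Let $x\in X^\circ$ and $\bar a:=\frac1P\sum_ra_r$.
\begin{itemize}
\item[(a)] We have $\varphi(x)\le\bar a-1$.
\item[(b)] If $u_k\ne0$ and $y^*:=-2\sum_lu_l$, then
$\varphi(x)+(y^*)^Tz\le\min\{0,1-\bar a\}$.
\item[(c)] The set $X^\circ$ contains a point with $z=0$ and $\varphi\ge0$, and a point
with $z=u_k$ and $\varphi\ge1/2$. The minimizer of $F^\circ$ has $z=0$ and
$\varphi\ge-9/4$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\pi\ge0$ we have $\Phi\le S-2\norm{e}_\diamond-\abs{1+S-\bar a}$, which gives (a). In
case (b), $(y^*)^Tz=-2S+(y^*)^Te\le-2S+2\norm{e}_\diamond$. Therefore
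$\Phi+(y^*)^Tz\le-S-\abs{1+S-\bar a}$, and (b) follows.

For (c), note that the last term of \eqref{eq:Phi} is at least $-1/4$ when $S\le1$, by
\eqref{eq:consts}. For the first point take $a_r=1$ and set all other variables, and
$\pi$, to zero. For the second take $a_r=2$, $z^0=u_k$, $\lambda_{0,p}=1$ and $\pi_k=1$,
with all other entries zero. By symmetry the minimizer of $F^\circ$ has $a=0$ and $z^h=0$;
there take $\pi=0$.
\end{proof}

\subsection{One round reveals one direction}
Let $\varphi^{[j]}$ be defined like $\varphi$, with the additional restriction $\pi_l=0$
for $l>j$. It depends only on $u_1,\dots,u_j$. With $\eta:=1/(80k^{3/2})$, define the open
set
\[
\mathcal Y_j:=\big\{y\in\RR^m:\abs{u_l^Ty}<\eta(\norm{y_l}_2+1)\text{ for all }
l\ge j\big\}.
\]

\begin{lemma}\label{le:chain}
Let $1\le j<k$, $y\in\mathcal Y_j$ and $t>0$. Then $\varphi(x)+y^Tz-tF^\circ(x)$ and
$\varphi^{[j]}(x)+y^Tz-tF^\circ(x)$ have the same maximizer and the same maximum.
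\end{lemma}

\begin{proof}
Let $(x,\pi)$ maximize $\Phi(x,\pi)+y^Tz-tF^\circ(x)$ subject to $\pi\ge0$ and $\pi_l=0$
for $l>j$. By the optimality conditions, $\Phi$ has a supergradient at $(x,\pi)$ whose
$x$-part cancels the gradient of $y^Tz-tF^\circ(x)$, and whose $\pi$-part $c$ satisfies
$c_l\le0$ and $c_l\pi_l=0$ for $l\le j$. It suffices to show that $c_l\le0$ also for
$l>j$. Then $(x,\pi)$ is optimal without the restriction, and the optimal $x$ is unique
because $F^\circ$ is strictly convex.

\emph{The supergradient.} The sum and chain rules give
\begin{equation}\label{eq:c}
c_l=1-\frac l{4k}+u_l^T\zeta-\rho-\frac2P\sum_r\chi_r-f_l,
\end{equation}
with the following properties. First, $\rho\in[0,2]$, and $\rho<2$ implies
$S+\norm{e}_\diamond\le1$. Second, $\zeta$ is $2+\rho$ times a subgradient of
$\norm{\cdot}_\diamond$ at $e$. Third, $\chi_r$ is a subgradient of $\abs{\cdot}$ at
$1+S-a_r$. Finally, $0\le f_1\le\dots\le f_k$, because each maximum in the last sum of
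\eqref{eq:Phi} is nondecreasing in a tail sum of $\pi$.

\emph{The variables $a$.} Stationarity reads $\chi_r/P=ta_r/(9-a_r^2)$. If $\chi_r<1$,
then $a_r\ge1+S\ge1$, and so $\chi_r\ge Pt/8$. In all cases
\begin{equation}\label{eq:chi}
\chi_r\ge\min\{1,t/\tau\}>0.
\end{equation}

\emph{The variables $z^h$.} For $l\in I_{h,v}$, stationarity reads
$y_l-\zeta_l=2^{h+1}t\kappa z_l^h/s_{h,v}$. The vectors $z_l^0,\dots,z_l^d$ are thus
positive multiples of one vector. Hence $\norm{z^h}_2\le\norm{z}_2$, and
\begin{equation}\label{eq:alpha}
y_l-\zeta_l=\alpha_lz_l,\qquad\text{where }\
0<\alpha_l\le\frac{2^{h+1}t\kappa}{s_{h,v}}\ \text{ whenever }l\in I_{h,v}.
\end{equation}
The form of $\norm{\cdot}_\diamond$ shows that $\norm{\zeta_l}_2\le4\sqrt k$ and
$e_l=\beta_l\zeta_l$ with $\beta_l\ge0$. Identifying $u_l$ with its $l$-th factor, we get
$\zeta_l=\vartheta_l(y_l-\alpha_l\pi_lu_l)$, where
$\vartheta_l:=1/(1+\alpha_l\beta_l)\in(0,1]$. In particular,
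$\vartheta_l\norm{y_l}_2\le4\sqrt k+\alpha_l\pi_l$. Since $y\in\mathcal Y_j$,
\begin{equation}\label{eq:small}
\abs{u_l^T\zeta}\le\eta(4\sqrt k+\alpha_l\pi_l+1)+\alpha_l\pi_l
\le\frac1{16k}+2\alpha_l\pi_l\qquad\text{for }l\ge j.
\end{equation}
If $t\ge\tau$ or $\rho=2$, then \eqref{eq:c}, \eqref{eq:chi} and \eqref{eq:small} give
$c_l\le1+\frac1{16}-2<0$ for $l>j$. So assume from now on that $t<\tau$ and $\rho<2$. Then
$\pi_j\le1$ and $\norm{z}_2\le S+\norm{e}_\diamond\le1$.

\emph{The variables $\lambda$.} We claim that
\begin{equation}\label{eq:claim}
\alpha_j\pi_j\le\frac1{32k}.
\end{equation}
Let $h$ be the smallest level with $2^h\pi_j\ge1$, or $h:=d$ if there is none. Then
$2^h\pi_j\le2$. Let $I_{h,v_*}$ be the interval containing $j$. Consider the maxima of
level $h$ in \eqref{eq:Phi}; there are none if $h=d$. For $2\le v\le v_*$ we have
$2^h\bar\pi_{h,v}\ge1$ and $\bar\lambda_{h,v}<C$, so only the second entry attains the
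maximum. For $v>v_*$ we have $\bar\pi_{h,v}=0$ and $\bar\lambda_{h,v}>0$, so only the
first entry does. Stationarity in $\lambda_{h,v}$ therefore reads
\[
t\Big(\frac1{s_{h,0}}-\frac1{s_{h,v}}\Big)=\tau\big(v_*-1-\abs{v-v_*}\big),\qquad
v=1,\dots,2^{d-h}.
\]
It follows that $s_{h,0}=s_{h,1}$ and
$1/s_{h,v}=1/s_{h,v_*}+(\tau/t)\abs{v-v_*}$. Hence $s_{h,v}\le1/\abs{v-v_*}$ for
$v\ge1$, $v\ne v_*$. Since $1+\frac12+\dots+\frac1p\le d+1$ and $\kappa p\le1$,
\[
4d+7=s_{h,0}+\sum_{v\ge1}s_{h,v}+\kappa2^h\norm{z^h}_2^2
\le2\big(s_{h,v_*}+2(d+1)\big)+1.
\]
Thus $s_{h,v_*}\ge1$. By \eqref{eq:alpha},
$\alpha_j\pi_j\le2^{h+1}\tau\kappa\pi_j\le4\tau\kappa$, which is \eqref{eq:claim}.

Finally, let $l>j$. From $c_j\le0$, $f_l\ge f_j$, \eqref{eq:small} and \eqref{eq:claim},
\[
c_l\le c_l-c_j\le-\frac1{4k}+\frac1{16k}+\Big(\frac1{16k}+\frac1{16k}\Big)<0.\qedhere
\]
\end{proof}

\subsection{The complexity bound}
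\begin{theorem}\label{th:lower}
Let $N\ge1$, $B\ge1$, $\nu_i\ge2^9$ and $M_i>0$ be given, and let
\[
\Lambda':=\sum_{i=1}^N\frac{\nu_iM_i}{(\log_2\nu_i)^2},\qquad
0<\eps\le\frac{2^{-19}\Lambda'}{\nu_{\max}^2}.
\]
There is a family of problems \eqref{eq:P}, differing only in the functions $\phi_i$, with
the following properties.
\begin{itemize}
\item[(a)] Every member satisfies Assumptions~\ref{as:1} and~\ref{as:2} with the given
$\nu_i$ and $M_i$. Moreover, $F(x^0)=0$ and $g(0)-\phi(x^0)\le22\eps$.
\item[(b)] No barrier decomposition method with at most $2^{-20}\Lambda'/\eps$ rounds
returns, on every member with probability at least $2/3$, a feasible $x$ with
$\phi(x)\ge\phi^*-\eps$. The same holds for the task of returning $y$ with
$g(y)\le\phi^*+\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $d_i$ be the largest integer with $2^9(d_i+1)^22^{d_i}\le\nu_i$, and let
$p_i:=2^{d_i}$. Then $\nu_i<2^{10}(d_i+2)^2p_i$ and $d_i+2\le\log_2\nu_i$, so that
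$Z:=\sum_ip_iM_i\ge2^{-10}\Lambda'$. Let $k$ be the power of two with
\[
2^{-19}\Lambda'/\eps<k\le2^{-18}\Lambda'/\eps,
\]
and take $R\ge10k^2B/\eta^2$. Since $k\ge\nu_{\max}^2$, the hard component is defined for
each $d=d_i$. Denote it by $(X_i,F_i,\varphi_i)$, and denote its vector $z$ by $z(x_i)$.
All components use the same $k$, $R$ and $u_1,\dots,u_k$. Put
\[
\eps_i:=5\eps p_iM_i/Z,\qquad\phi_i:=\eps_i\varphi_i,\qquad A_ix_i:=\eps_iz(x_i),\qquad
b_i:=0.
\]
Then $\sum_i\eps_i=5\eps$, and $A$ has full row rank. By \eqref{eq:nu}, $F_i$ is a
$\nu_i$-self-concordant barrier. By Lemma~\ref{le:hardM}, Assumption~\ref{as:2} holds with
the constant $42\eps_ik/p_i=210\eps kM_i/Z\le M_i$. Let $x^0$ be the minimizer of $F$. By
Lemma~\ref{le:values}(a) and (c), it is strictly feasible and
$g(0)-\phi(x^0)\le5\eps(2+9/4)\le22\eps$.

(b) Since $2^{-20}\Lambda'/\eps<k/2$, we may assume that the method makes exactly $k-1$
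rounds. Draw $u_1,\dots,u_k$ independently and uniformly from the unit spheres of their
factors. Call the resulting problem $\mathcal P_1$. Call $\mathcal P_0$ the problem
obtained from it by replacing $u_k$ with $0$.

Consider a simulated run, in which round $j$ is answered using the functions
$\varphi_i^{[j]}$ in place of $\varphi_i$. The queries of round $j$ are independent of
$u_j,\dots,u_k$, and the output is independent of $u_k$. For a query $y$ of round $j$ and
for $l\ge j$, Chebyshev's inequality shows that
$\abs{u_l^Ty}\ge\eta(\norm{y_l}_2+1)$ has probability at most $1/(R\eta^2)$. There are at
most $k^2B$ such pairs of a query and an index. So, with probability at least $0.9$, the
queries of every round $j$ lie in $\mathcal Y_j$. Call this event $\mathcal E$.

Subproblem \eqref{eq:sub} is $\eps_i$ times the problem of Lemma~\ref{le:chain} with
$t=t_i/\eps_i$. The set $\mathcal Y_j$ is open, and it can only grow when $u_k$ is
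replaced with $0$. Hence, on $\mathcal E$, the simulated answers and their derivatives are
correct for both $\mathcal P_1$ and $\mathcal P_0$. By induction on $j$, both true runs
coincide with the simulated run on $\mathcal E$.

Suppose that the output is a point $x$. The two problems have the same feasible set.
Denote their objectives by $\phi^1$ and $\phi^0$. If $x$ is feasible, then
$\sum_i\eps_iz(x_i)=0$, and Lemma~\ref{le:values}(a) and (b) give
$\phi^1(x)+\phi^0(x)\le0$. By Lemma~\ref{le:values}(c), the optimal values of
$\mathcal P_1$ and $\mathcal P_0$ are at least $0$ and $5\eps/2$, respectively. So $x$
cannot be $\eps$-optimal for both. On one of the two random problems the method therefore
fails with probability at least $0.45$.

Suppose that the output is a price $y$. In the simulated run, $u_k^Ty\ge0$ with
probability at least $1/2$. In that case $g(y)\ge5\eps/2$ for $\mathcal P_1$, by
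Lemma~\ref{le:values}(c), while $\phi^*\le0$, by Lemma~\ref{le:values}(b). So the method
fails with probability at least $0.4$.

In both cases some fixed member of the family has failure probability greater than $1/3$.
\end{proof}

\begin{remark}[Tightness]
Consider all problems satisfying part (a) of Theorem~\ref{th:lower}. With
$\Delta:=\max\{22\eps,\bar M\}$, Theorem~\ref{th:upper} gives $O(\Lambda/\eps+\nu)$
rounds, because $\nu\ln(\bar M/\eps)\le\Lambda/\eps$. For all sufficiently small $\eps$,
the optimal number of rounds therefore lies between
\[
\Omega\Big(\frac1\eps\sum_i\frac{\nu_iM_i}{\ln^2\nu_i}\Big)\qquad\text{and}\qquad
O\Big(\frac1\eps\sum_i\nu_iM_i\Big).
\]
The lower bound is not caused by an inflated barrier parameter. The set $X^\circ$ has a
$P$-dimensional cube as a factor, so every self-concordant barrier for it has parameter at
least $P$ \cite[Proposition 2.3.6]{NN94}, while that of $F^\circ$ is at most $P+3p$.
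\end{remark}

\section{Applications}\label{sec:appl}
In both examples we take $y^0=0$, let $\varrho$ be as in Remark~\ref{re:slater}, and fix a
relative accuracy $0<\delta\le1$.

\medskip
\noindent\textbf{a. Bounded objectives.}
Let every $\phi_i$ be bounded, and let $V:=\sup_X\phi-\inf_X\phi>0$. By
Lemma~\ref{le:class}(a), we can take constants with $\sum_iM_i=7V/3$, and $\Delta=3V$.
Algorithm~\ref{alg:main} then finds a feasible point with $\phi(\bar x)\ge\phi^*-\delta V$
in
\[
O\Big(\frac{\nu_{\max}}\delta+\nu\ln\frac2{\varrho\delta}\Big)
\]
rounds. No Lipschitz condition is needed, and the coefficient of $1/\delta$ does not
depend on the number of agents. In the $\ell_1$-regularized problems on a box tested in
\cite{TND12} one has $\nu_i=2$. There this coefficient is an absolute constant, whatever
the matrix $A$.

\medskip
\noindent\textbf{b. Proportional fairness.}
Let $U_i\ge0$ be concave on $X_i$ and positive on $\intr X_i$, and let $w_i>0$ with
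$\sum_iw_i=1$. Maximizing $\prod_iU_i(x_i)^{w_i}$ under the constraints of \eqref{eq:P}
corresponds to $\phi_i=w_i\ln U_i$. By Lemma~\ref{le:class}(b), $M_i=7w_i/3$.

The initial gap is also independent of the utilities. Indeed,
$\norm{x_i-x_i^c}_{x_i^c}\le3\nu_i$ on $X_i$ \cite[Theorem 4.2.6]{Nes04}, and the
supergradients of $U_i$ at $x_i^c$ have local norm at most $U_i(x_i^c)$. Hence
$\sup U_i\le4\nu_iU_i(x_i^c)\le4\nu_iU_i(x_i^0)/\varrho$, and we may take
$\Delta=3+\ln(4\nu_{\max}/\varrho)$. With $\eps=\delta$, Algorithm~\ref{alg:main} finds a
feasible allocation within a factor $1-\delta$ of the optimum in
\[
O\Big(\frac{\nu_{\max}}\delta+\nu\ln\frac{2\nu_{\max}}{\varrho\delta}\Big)
\]
rounds. For $N=1$ this is the maximization of a nonnegative concave function in relative
scale. For that problem \cite{Nes11} needs about $\nu/\delta^2$ iterations, using
supergradients instead of the subproblems \eqref{eq:sub}.

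\section{Concluding remarks}\label{sec:conclusion}
The cost of nonsmoothness in barrier-smoothed decomposition is $\sum_i\nu_iM_i/\eps$
rounds, up to a squared logarithm of the barrier parameters. It is attained by an
affine-invariant method whose primal iterates $\bar x$ are all feasible. Randomization and
higher derivatives of the smoothed dual function do not reduce it.

Three questions remain open. The first is whether the factor $\ln^2\nu_i$ between the two
bounds can be removed. The second is whether the term $\nu\ln(2\Delta/\eps)$ can be lowered
to $\sqrt\nu\ln(2\Delta/\eps)$ without enlarging the leading term. The third is whether
the dependence on $\nu_i$ improves when the agents accept arbitrary linear or proximal
terms, which Theorem~\ref{th:lower} does not cover. Our numerical constants were chosen to
keep the proofs short, and we have not tested the algorithm computationally.

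\end{document}
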